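# Acyclic Parallel Download Is Within a Constant Factor of Swarming in Symmetric Networks with Multipath Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Collaborative content distribution is simplest when the server-client dependency graph is acyclic. Each client then downloads in parallel from peers ahead of it, in order and without coding. We ask how much throughput this restriction costs when the network core can be the bottleneck. We consider one session in a network of arbitrary topology, where each link has the same capacity in both directions, the peers have arbitrary upload limits, and a connection may use several paths. We prove that the $n$ peers can always be ordered so that acyclic parallel download achieves a fraction $\Omega(1/\beta_n)$ of the best rate of any swarming scheme, coded or not. Here $\beta_n$ is the thin tree constant. The strong thin tree theorem, a 2026 preprint that we use as a black box, makes this fraction an absolute constant. Older bounds give $1/\mathrm{poly}(\log\log n)$, while standard arguments give only $1/\log n$. The main step is a new max-flow min-cut theorem with a constant gap, for unit demands that may be served by any earlier node. With the thin tree theorem, we also show that limiting each client to a fixed set of $\Delta$ servers costs a factor $\Theta(\log n/\log\Delta)$ in the worst case, for $\log^4 n\le\Delta\le n$.**

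***Index Terms*—Content Distribution, Parallel Download, Server Selection, Multicommodity Flow, Thin Trees, Metric Embedding**

## I. Introduction

Peers can help each other to distribute a large file in two ways. In *parallel download*, a client fetches different parts of the file from several servers that are ahead of it. In *swarming*, the peers trade chunks, and each of two peers may depend on the other. Swarming is more powerful, but it requires chunk scheduling or coding to keep the exchanged data useful.

Zheng and Xia [1] formulated collaborative distribution as a joint problem of server selection and bandwidth allocation, in a network that may be congested at the core as well as at the edge. Their formulation asks only that each client receive a prescribed total rate from its allowed servers. They note that if the server-client dependency graph has cycles, a separate arrangement must ensure that the data received is new. If the graph is acyclic, no such arrangement is needed. Later distributed broadcasting algorithms [2], [3] assume an acyclic graph for the same reason.

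These works take the dependency graph as given, and their optimality is relative to that graph. This paper addresses the question that they leave. Can the acyclic graph be chosen so that its optimum is close to the capacity of the network?

For access-limited networks, the loss is known to be at most a constant [4]. For core-limited networks, we know of no published answer, but two standard arguments bound the loss by $O(\log n)$ when the links are symmetric and uploads are unlimited. One applies linear programming duality to the greedy online Steiner tree algorithm [5]. The other routes a thin spanning tree by the approximate max-flow min-cut theorem [6]. Neither can give a constant: an arbitrary order of the peers can lose $\Omega(\log n)$, and any single distribution tree can lose $\Omega(\log n/\log\log n)$.

Our contributions are as follows. They concern a single session, with symmetric link capacities, arbitrary upload limits and multipath routing.

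- Some order of the peers lets acyclic parallel download achieve a fraction $\Omega(1/\beta_n)$ of an upper bound on the rate of all swarming schemes (Theorem 2). The thin tree constant $\beta_n$ is at most $\mathrm{poly}(\log\log n)$ by [7], and is $O(1)$ by the recent preprint [8]. With [9], the order and the rates can be computed in polynomial time.
- If the edges of a rooted tree, regarded as unit demands, satisfy the cut condition in an undirected graph, then all non-root nodes can simultaneously receive a constant flow from earlier nodes, in any order that puts parents first (Theorem 4). Thus, server selection removes the logarithmic flow-cut gap. This theorem does not depend on [7]–[9].
- If each client may use only a fixed set of $\Delta$ servers, with $\log^4n\le\Delta\le n$, the worst-case loss is $O(\beta_n\log n/\log\Delta)$ and $\Omega(\log n/\log\Delta)$ (Theorems 7 and 8). The lower bound holds even if cycles and coding are allowed.

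Up to constant factors, then, the worst-case throughput is governed by the number of servers per client, and cycles and coding do not improve it.

The paper is organized as follows. Section II gives the formulation and some examples. Section III proves the main result from an embedding theorem. Section IV treats a limited number of servers. Section V reviews other related work, and Section VI concludes. The embedding theorem is proved in Section VII.

### A. Notation

The network is a directed graph $G=(N,E)$ with finite link capacities $u_e$. It is *symmetric* if every link has an opposite link of the same capacity. For $U\subseteq N$, let $u(U)$ be the total capacity of the links entering $U$.

The session has a source $s$ and a nonempty set of clients $C\subseteq N\setminus\{s\}$. The *peers* are $Y=C\cup\{s\}$, and $n=|Y|$. Peer $i$ may originate traffic at a total rate of at most $K_i\in[0,\infty]$. Every node may forward transit traffic, which does not count toward $K_i$.

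In an undirected graph with capacities $c_e$, let $c(U)$ be the capacity of the cut defined by $U$. The *load* of an edge is the total flow on it in both directions.

In a finite metric space $(Y,d)$, let $B(y,r)$ be the closed ball, $d(y,A)$ the distance from $y$ to the set $A$, and $\mathrm{MST}$ the length of a minimum spanning tree. Let $\delta_U(y,z)=1$ if exactly one of $y,z$ is in $U$, and $0$ otherwise. A *cut metric* is a nonnegative combination of the functions $\delta_U$. A power of two may have a negative exponent, and $\log$ is to base 2.

## II. Problem Formulation and Motivation

### A. Acyclic Flow Assignment Problem

An *assignment* specifies a flow of value $x_{ij}\ge0$ from each peer $i$ to each client $j\ne i$. The flow may be split over several paths. We call $i$ a *server* of $j$ if $x_{ij}>0$. The problem is to choose a linear order $\prec$ of the peers, with $s$ first, and an assignment that solve the following.

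$$
\begin{aligned}
\textbf{Acyclic-Throughput:}\quad \max\ \ & R\\
\text{s.t.}\ \ & \text{total flow on } e\le u_e, && \forall e\in E\\
& \textstyle\sum_j x_{ij}\le K_i, && \forall i\in Y\\
& \textstyle\sum_i x_{ij}=R, && \forall j\in C\\
& x_{ij}=0, && \text{unless } i\prec j.
\end{aligned}
$$

A feasible solution is an *acyclic assignment of rate $R$*. For a fixed order, this is a linear program of polynomial size. It is a multipath version of the problem in [1], with the predecessors of each client as its allowed servers.

Our benchmark $R^*$ is the largest $R$ that satisfies

$$R\le K_s, \tag{1}$$

$$R\le u(U)\qquad \forall U\subseteq N\setminus\{s\}\text{ with }U\cap C\ne\emptyset, \tag{2}$$

$$R\,|U\cap C|\le u(U)+\sum_{i\in U\cap Y}K_i\qquad \forall U\subseteq N. \tag{3}$$

We assume $R^*>0$. A *swarming scheme* is any scheme in which the peers exchange data over point-to-point connections, with arbitrary schedules, routes and coding at the peers. If it delivers an incompressible file of $\Phi$ bits to all clients in time $t$, its rate is $\Phi/t$. We use the usual fluid model, without propagation delay.

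*Lemma 1:* (a) Every swarming scheme has rate at most $R^*$. If all $K_i=\infty$, this remains true when routers may copy and code.

(b) For every integer $k\ge1$, an acyclic assignment of rate $R$ delivers the file in time $(1+(n-2)/k)\Phi/R$, as $k$ blocks received in order and without coding.

*Proof:* (a) The source must emit at least $\Phi$ bits, and at least $\Phi$ bits must enter each set in (2). This gives (1) and (2), even with coding at routers. Each client receives at least $\Phi$ bits. Each bit received by a client in $U$ either originated at a peer in $U$ or entered $U$, which gives (3). If all $K_i=\infty$, condition (3) is vacuous.

(b) Use time slots of length $\Phi/(kR)$. The $q$th client in the order downloads block $b$ in slot $b+q-1$, dividing it among its servers in proportion to $x_{ij}$. These servers already hold the block. ■

**Remark 1** If the capacities of opposite links differ by a factor of at most $\kappa$, replace both by the smaller one. Our guarantees then hold with an additional loss of $\kappa$. Unequal upload limits require no such loss.

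### B. Motivation: What Has to Be Chosen

In these examples, all nodes are peers and all $K_i=\infty$. The rate $R^*$ is then achievable by swarming, by Edmonds' branching theorem [10].

*1) Cycles make the rate constraints misleading:* Join two clients to each other by a very fast link, and to the source by slow links. The clients can supply each other at a high rate, although almost no content reaches them.

*2) Some loss is unavoidable:* In a triangle with unit capacities, $R^*=2$. In an acyclic assignment, each of the two clients needs at least $R-1$ on the link from the source to the later client. Hence $R\le3/2$.

*3) The order matters:* Take the path $0,1,\ldots,2^h$ with unit capacities and source $0$, so that $R^*=1$. Put node $2^h$ first among the clients, then the midpoint, then the two quarter points, and so on. The distances from the clients to their nearest predecessors sum to $2^h(1+h/2)$, and the total capacity is $2^{h+1}$. Hence $R\le4/(h+2)$.

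*4) Multipath routing is needed:* In the complete graph with unit capacities, $R^*=n-1$. The first client has only the source as a server. If their connection uses one path, then $R\le1$.

## III. Ordering the Peers along a Thin Tree

### A. The Main Result

Let $\beta_n$ be the least number with the following property. For every $k\ge1$, every $k$-edge-connected loopless multigraph with between $2$ and $n$ vertices has a spanning tree that contains at most a fraction $\beta_n/k$ of the edges of every cut. Clearly $\beta_n\ge1$.

Anari and Oveis Gharan [7, Corollary 1.8] proved that $\beta_n\le\mathrm{poly}(\log\log n)$. The strong thin tree theorem [8] states that $\beta_n$ is bounded by a universal constant. A tree with such a universal bound can be found in deterministic polynomial time [9].

*Theorem 2 (Acyclic Throughput):* Every symmetric network has an acyclic assignment of rate
$$\frac{R^*}{2^{18}\beta_n},$$
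in which only peers with $K_i\ge R^*/2$ act as servers.

*Corollary 3:* By [8], acyclic parallel download achieves a universal constant fraction of $R^*$ in every symmetric network. By [9], such an assignment can be computed in polynomial time for rational data.

### B. A Max-Flow Min-Cut Theorem for Server Selection

A thin tree satisfies the cut condition, but routing its edges between their endpoints can require nearly logarithmic congestion. The next theorem shows that the difficulty disappears when each node may replace its parent by any earlier nodes.

*Theorem 4 (Constant Flow-Cut Gap):* Let $H$ be an undirected graph on $Y$ with capacities $c_e>0$. Let $T$ be a tree on $Y$, not necessarily contained in $H$, with root $s$ and parent function $p$. Suppose that
$$\sum_{j\ne s}\delta_U(j,p(j))\le c(U)\qquad\forall U\subseteq Y. \tag{4}$$
Let $\prec$ be any linear order with $p(j)\prec j$ for all $j\ne s$. Then all $j\ne s$ can simultaneously receive a flow of value $2^{-15}$ from $\{i:i\prec j\}$, with load at most $c_e$ on every edge.

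We need the standard dual of the concurrent flow problem. Given lengths $\ell_e>0$ on a connected graph $H$, let $d$ be the shortest-path metric and let $L=\sum_ec_e\ell_e$.

*Lemma 5 (Duality):* Let $S_j\subseteq Y\setminus\{j\}$ be nonempty for each $j\ne s$. Suppose that $\sum_jd(j,S_j)\le\alpha L$ for all positive lengths. Then all $j\ne s$ can simultaneously receive a flow of value $1/\alpha$ from $S_j$ within the capacities.

*Proof:* By linear programming duality, the largest common flow value is the minimum of $L$ over nonnegative lengths with $\sum_jd(j,S_j)\ge1$. The hypothesis extends to nonnegative lengths by continuity. ■

The main technical result is the following. A general metric cannot be approximated by a cut metric within a constant factor. However, a cut metric can account for the distances that we need, up to an additive error of $O(\mathrm{MST})$ over all scales together.

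*Theorem 6 (Embedding):* Every finite metric space $(Y,d)$ has a cut metric $\rho\le2d$ with the following property. Let $J\subseteq Y$, and for each $j\in J$ let $r_j>0$ and $p(j)\in Y$. Suppose that
$$d(j,p(j))\ge r_j,\qquad d(i,j)\ge\min\{r_i,r_j\}\quad\text{for distinct } i,j\in J.$$
Then
$$\sum_{j\in J}r_j\le256\sum_{j\in J}\rho(j,p(j))+15360\,\mathrm{MST}. \tag{5}$$

*Proof:* See Section VII. ■

*Proof of Theorem 4:* By (4), every nontrivial cut of $H$ has capacity at least $1$. Fix positive lengths. For $j\ne s$, let $r_j$ be the distance from $j$ to its nearest predecessor. The hypotheses of Theorem 6 hold with $J=Y\setminus\{s\}$. We bound the two terms of (5).

Write $\rho=\sum_Uw_U\delta_U$. By (4),
$$\sum_j\rho(j,p(j))\le\sum_Uw_U\,c(U)=\sum_{e=yz}c_e\,\rho(y,z)\le2L.$$

Let $\nu(t)$ be the number of components of the graph that joins points at distance at most $t$. By Kruskal's algorithm, $\mathrm{MST}=\int_0^\infty(\nu(t)-1)\,dt$. If $\nu(t)\ge2$, each component defines a cut of capacity at least $1$, whose edges all have $\ell_e>t$. Hence $\nu(t)\le2\sum_{e:\ell_e>t}c_e$ for such $t$. Integration gives $\mathrm{MST}\le2L$.

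Thus $\sum_jr_j\le(512+30720)L<2^{15}L$, and Lemma 5 completes the proof. ■

### C. Routers and Upload Limits

We use Lovász's splitting theorem [11]. In a multigraph with all degrees even, the edges at any vertex can be paired, and each pair replaced by one edge between its other ends, without changing the edge connectivity between any two other vertices.

*Proof of Theorem 2:* Write $R=R^*$ and $\beta=\beta_n$. Call peer $i$ *strong* if $K_i\ge R/2$, and *weak* otherwise. By (1), the source is strong. We serve the two kinds of clients separately.

*Step 1: Strong clients.* Skip this step if there are none. Regard $G$ as an undirected graph. Attach to each strong peer a new *terminal* by an edge of capacity $R$, and let $m$ be the resulting number of edges. Every cut separating two terminals has capacity at least $R$: it either contains a new edge or separates $s$ from a client, in which case (2) applies.

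Put $k=2m$. Replace each edge $e$ by $2\lfloor k\min\{u_e,R\}/R\rfloor$ parallel edges, and let each stand for capacity $R/(2k)$. Together they stand for at most $u_e$. All degrees are now even, and every cut separating two terminals has at least $2(k-m)=k$ edges.

Split off all nonterminals and discard loops. The result is a $k$-edge-connected multigraph $H$ on the terminals, whose edges correspond to edge-disjoint walks in the multigraph before splitting.

Take a spanning tree $T$ of $H$ that contains at most a fraction $\beta/k$ of every cut. Root it at the terminal of $s$, and order the strong peers with parents first. With capacity $\beta/k$ on each edge of $H$, condition (4) holds.

Multiply the flows of Theorem 4 by $R/(2\beta)$. Each edge of $H$ now has load at most $R/(2k)$, so the flows can be carried along the corresponding walks. Each strong client receives $R/(2^{16}\beta)$ from earlier strong peers, within the link capacities. Everything that peer $i$ originates crosses the edge to its terminal, so it originates at most $R\le2K_i$.

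*Step 2: Weak clients.* Let $W$ be the set of weak clients, and place them last in the order. They have $K_i<R/2$, so (3) gives
$$\frac R2\,|U\cap W|\le u(U)+\sum_{i\in(U\cap Y)\setminus W}K_i\qquad\forall U\subseteq N.$$
By the supply-demand theorem [12], this is exactly the condition for a feasible single-commodity flow with demand $R/2$ at each weak client and supply at most $K_i$ at each strong peer $i$. Decompose this flow into paths from strong peers to weak clients.

*Step 3: Combination.* Add one quarter of the flows of Step 1 to one half of the flows of Step 2. All link capacities and upload limits are respected. Every client receives at least $R/(2^{18}\beta)$, and any excess can be dropped. ■

*Proof of Corollary 3:* The first claim is immediate. For the second, $R^*$ can be computed because (2) and (3) can be separated by minimum cut computations. The multigraph in Step 1 has $O(m^2)$ edges, and valid splittings can be found by maximum flow computations. The algorithm of [9] supplies $T$, and hence the order. The rates are then found by linear programming. ■

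## IV. Limiting the Number of Servers per Client

The assignment of Theorem 2 may give a client many servers. In this section, each client may receive data from at most $\Delta$ distinct peers during the whole session, where $\Delta$ is a positive integer.

### A. Sampling the Servers

*Theorem 7:* Let $n\ge3$ and $\log^4n\le\Delta\le n$. Every symmetric network has an acyclic assignment with at most $\Delta$ servers per client and rate
$$\Omega\!\left(\frac{R^*\log\Delta}{\beta_n\log n}\right).$$

The proof uses two known facts.

- *Cut counting* [13]. For an integer $a\ge1$, a connected capacitated graph on $n$ vertices has at most $n^{2a}$ cuts whose capacity is within a factor $a$ of the minimum.
- *Padded partitions* [14, Lemma 3.1]. For every finite metric space and every $D>0$, there is a random partition into parts of diameter at most $D$ such that, for all $y$ and all $0<t\le D/8$,
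$$\Pr[B(y,t)\text{ lies in one part}]\ge\left(\frac{|B(y,D/8)|}{|B(y,D)|}\right)^{16t/D}. \tag{6}$$

*Proof:* Let $x$ be the assignment of Theorem 2 and $R_0$ its rate. Form an undirected graph $H$ on $Y$, with an edge of capacity $c_{ij}=x_{ij}/R_0$ whenever $x_{ij}>0$. Thus $\sum_{i\prec j}c_{ij}=1$ for each client $j$. Every nontrivial cut has capacity at least $1$, because the first peer on the side without $s$ is served entirely from the other side.

*Step 1: Choice of servers.* Each client $j$ independently draws $\Delta$ independent samples from the distribution $(c_{ij})_{i\prec j}$. Let $S_j$ be the set of these samples. Call $j$ *stranded in $U$* if
$$j\in U,\qquad \sum_{i\in U,\ i\prec j}c_{ij}\ge\tfrac12,\qquad S_j\cap U=\emptyset.$$
For fixed $U$, these events are independent, and each has probability at most $2^{-\Delta}$.

Let $U$ be a nonempty proper subset with $\lceil c(U)\rceil=a$, and put $z=\lceil10a\log n/\Delta\rceil$. Since $\Delta\ge2\log n$, the probability that at least $z$ clients are stranded in $U$ is at most
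$$(n2^{-\Delta})^z\le2^{-z\Delta/2}\le n^{-5a}.$$
There are at most $2n^{2a}$ such sets, and $\sum_{a\ge1}2n^{-3a}<1$. Also $a\le2c(U)$, and no client is stranded in $Y$. We can therefore fix the sets $S_j$ so that
$$\#\{j\text{ stranded in }U\}\le\frac{20\log n}{\Delta}\,c(U)\qquad\forall U\subseteq Y. \tag{7}$$

*Step 2: Routing in $H$.* Fix positive lengths, with $d$ and $L$ as in Lemma 5. Put
$$q=\frac{128\log n}{\log\Delta}\ge128,\qquad m_j=\sum_{i\prec j}c_{ij}\,d(i,j).$$
Since $\sum_jm_j\le L$, the clients with $d(j,S_j)\le qm_j$ contribute at most $qL$ to $\sum_jd(j,S_j)$.

For each power of two $D$, let $J_D$ consist of the other clients that have $D<d(j,S_j)\le2D$. For $j\in J_D$, we have $2m_j<4D/q\le D/8$. By (6), the ball $B(j,2m_j)$ lies in one part of the partition for $D$ with probability at least $n^{-64/q}=\Delta^{-1/2}$.

When this happens, $j$ is stranded in its part. Indeed, the ball holds at least half of the distribution $(c_{ij})_{i\prec j}$ by Markov's inequality, and the part is too small in diameter to meet $S_j$. Let $\pi_D(e)$ be the probability that the partition cuts edge $e$. Summing (7) over the parts and taking expectations gives
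$$|J_D|\le\frac{40\log n}{\sqrt\Delta}\sum_ec_e\,\pi_D(e). \tag{8}$$

For an edge $e$ with an endpoint $y$ and for $D\ge8\ell_e$, inequality (6) gives
$$\pi_D(e)\le\frac{16\ell_e}{D}\ln\frac{|B(y,D)|}{|B(y,D/8)|}.$$
These logarithms telescope to at most $3\ln n$. The powers of two below $8\ell_e$ sum to at most $16\ell_e$. Hence
$$\sum_DD\,\pi_D(e)\le16\ell_e+48\ell_e\ln n\le50\,\ell_e\log n.$$
By (8), the remaining clients contribute at most
$$\sum_D2D|J_D|\le\frac{4000\log^2n}{\sqrt\Delta}\,L\le4000L.$$
By Lemma 5, all clients $j$ can simultaneously receive $1/(q+4000)$ from $S_j$ in $H$.

*Step 3: Routing in $G$.* Multiply these flows by $R_0$. Carry the traffic on edge $ij$ of $H$ along the paths of the original connection from $i$ to $j$, reversed when necessary. By symmetry, each link carries at most twice its capacity.

A server $i$ originates at most $R_0c(\{i\})\le K_i+R_0\le3K_i$, since it is strong. Dividing all flows by $3$ gives an acyclic assignment of rate $R_0/(3(q+4000))$. ■

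### B. A Lower Bound for All Schemes

*Theorem 8:* For all $n\ge2$ and $\Delta\ge1$, there is a symmetric network with at most $n$ peers and no upload limits that has the following properties. The rate $R^*$ is achievable by swarming, but every swarming scheme in which each client receives from at most $\Delta$ peers has rate
$$O\!\left(\frac{R^*\log(2\Delta\log n)}{\log n}\right).$$

*Proof:* Let $g=\lfloor\log n/(2\log(2\Delta\log n))\rfloor$. If $g<2$, a network of two peers suffices. Otherwise, put $k=g\Delta$. By the theorem of Erdős and Sachs [15], there is a $2k$-regular graph of girth at least $2g$ with at most $(2k)^{2g}\le n$ vertices.

A graph on $\nu$ vertices that has no $k$-edge-connected subgraph on two or more vertices has at most $(k-1)(\nu-1)$ edges. This follows by induction, splitting along a small cut. Our graph therefore has such a subgraph. Choose one with the fewest edges, and let $\nu$ be its number of vertices. Deleting an edge leaves no such subgraph, so it has at most $(k-1)(\nu-1)+1\le k(\nu-1)$ edges.

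Make all its vertices peers, and give each edge unit capacity in both directions. Then $R^*\ge k$, and $R^*$ is achievable by [10].

By the girth bound, two peers are joined by at most one path with fewer than $g$ links. This path carries a rate of at most $1$. In a scheme of rate $R$, each client must therefore receive an average rate of at least $R-\Delta$ over routes with at least $g$ links. Comparing with the total capacity gives
$$(\nu-1)(R-\Delta)\,g\le2k(\nu-1).$$
Thus $R\le3k/g\le3R^*/g$. ■

With $\beta_n=O(1)$, Theorems 7 and 8 match for $\log^4n\le\Delta\le n$. For fixed $\epsilon\in(0,1)$ and large $n$, a set of $n^\epsilon$ servers per client achieves a fraction $\Omega(\epsilon)$ of $R^*$. No scheme with that many servers can guarantee more than a fraction $O(\epsilon)$.

## V. Other Related Work

Swarming can be optimized by packing many distribution trees [10], [16]. In undirected networks, tree packing with replication at the routers is within a factor of two of network coding [17]. The union of the trees generally has cycles, and different chunks pass through the peers in different orders. Theorem 2 uses one order for all the data.

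Zhang, Chen, Li and Huang [2] give a distributed algorithm that is optimal on a given acyclic overlay with arbitrary underlay constraints. Sinha, Paschos, Li and Modiano [3] give an optimal in-order policy for acyclic networks, and show that in-order delivery can lose throughput when there are cycles.

For networks limited only at the peers, with some peers behind firewalls, Beaumont et al. [4] prove a worst-case ratio of $5/7$ between acyclic and cyclic throughput. In access-limited networks, a constant number of neighbors can come close to capacity [18]. Theorem 8 shows that this fails when the core is limited.

Several ideas in our proofs come from elsewhere. Lemma 10 adapts the construction by which Cheeger and Kleiner [19] embed spaces with a Lipschitz light map into $L_1$. Our spaces need not have such a map, and Lemmas 9 and 11 bound the extent to which the property fails. Lemma 9 is related to shallow-light trees [20], but it requires the depth to be Lipschitz between all pairs of points. The principle that the exceptional scales of a set sum to at most a multiple of its length goes back to Jones [21]. Sampling a few options from a fractional solution and then optimizing the rates is used for paths in semi-oblivious routing [22]. The telescoping sum in Theorem 7 is from [23].

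## VI. Conclusion

In a symmetric network with multipath routing, the rate-based formulation of collaborative distribution has an acyclic dependency graph whose optimum is within a factor $O(\beta_n)$ of every swarming scheme. By the strong thin tree theorem, this factor is a constant. Limiting the clients to few servers, on the other hand, has a cost that cycles and coding cannot remove.

Our constants are large, and we have not tried to optimize them. The order is computed centrally, and the dependency graph may have depth close to $n$, which matters for short files and live streams. It remains open whether a good order can be found by a simple distributed rule, and whether a constant ratio between acyclic download and swarming holds when the core is highly asymmetric. We have also not determined the exact loss for $\Delta<\log^4n$.

## VII. Proof of the Embedding Theorem (Theorem 6)

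We first construct a short spanning tree whose depth function is Lipschitz. The cuts are then level sets of the depth, with the level chosen independently in well-separated regions. These cuts separate $j$ from $p(j)$ unless another point lies at about the same depth as $j$ and at distance comparable to $r_j$. Finally, we charge all such exceptions to the length of the tree.

Assume $|Y|\ge2$, and fix any root $s\in Y$.

### A. A Short Tree with Lipschitz Depth

*Lemma 9:* There is a spanning tree $F$ of $(Y,d)$ of length $d(F)\le60\,\mathrm{MST}$ such that the distance $f(y)$ from $s$ to $y$ in $F$ satisfies
$$|f(y)-f(z)|\le2d(y,z)\qquad\forall y,z\in Y.$$

*Proof:* Start with $A=\{s\}$ and $f(s)=0$. Call a pair $(a,b)$ with $a\in A$ and $b\notin A$ *eligible* if $d(a,b)\le2d(b,A)$. An eligible pair exists while $A\ne Y$. At each step, choose an eligible pair that minimizes $f(a)+d(a,b)$. Add $b$ to $A$ as a child of $a$, and set $f(b)=f(a)+d(a,b)$.

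A pair that is eligible after $b$ is added either was eligible before or has first entry $b$. Hence the points are added in nondecreasing order of $f$.

*Step 1: The Lipschitz bound.* We prove $f(b)\le f(a)+2d(a,b)$ by induction on $d(a,b)$. We may assume that $a$ is added before $b$. If $(a,b)$ is eligible at the step that adds $b$, then $f(b)\le f(a)+d(a,b)$.

Otherwise, let $b'$ be the first point added with $d(b',b)<d(a,b)/2$. It is added before $b$, and $b'\ne a$. If it is added before $a$, then $f(b')\le f(a)$. If it is added after $a$, then $(a,b)$ is eligible at that step, so $f(b')\le f(a)+d(a,b)$. In both cases, the induction hypothesis gives
$$f(b)\le f(b')+2d(b',b)\le f(a)+2d(a,b).$$

*Step 2: Each point lies at the bottom of a basin.* For $b\ne s$, let $A_b$ be the set of points added before $b$, and let $g_b=d(b,A_b)$. We claim that
$$d(y,b)\le g_b/4\quad\Longrightarrow\quad f(y)-f(b)\ge\min\{d(y,b),\ g_b/12\}. \tag{9}$$

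Such a point $y$ is not in $A_b$. Let $z$ be the first point outside $A_b$ on the tree path from $s$ to $y$, and let $a\in A_b$ be its parent. Then
$$f(y)\ge f(z)+d(y,z)\ge f(b)+d(y,z).$$
If $z=b$, this proves (9). Otherwise, $z$ is added after $b$, and eligibility gives $d(a,z)\le2d(z,b)$. Therefore $g_b\le d(a,b)\le3d(z,b)$, and $d(y,z)\ge g_b/3-g_b/4=g_b/12$.

*Step 3: The length.* Let $M$ be a minimum spanning tree, rooted at $s$. Fix a real number $t$. Call an edge $yz$ of $M$ *low* if
$$\max\{f(y),f(z)\}+d(y,z)/2<t.$$
Let $X_t$ be the set of $b\ne s$ with $f(b)<t\le f(b)+g_b/12$. For $b\in X_t$, let $Q_b$ be the component of $b$ in the forest of low edges. All points of $Q_b$ have $f<t$.

Every point of $Q_b$ is at distance less than $g_b/12$ from $b$. To see this, suppose that $y$ has this property and that $yz$ is low. By (9), $f(y)\ge f(b)$. Thus $d(y,z)<2(t-f(b))\le g_b/6$, and so $d(z,b)<g_b/4$. Since $f(z)-f(b)<g_b/12$, applying (9) to $z$ gives $d(z,b)<g_b/12$.

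It follows that $Q_b$ is disjoint from $A_b$, so $b$ is the first point of $Q_b$ to be added. The components $Q_b$ for $b\in X_t$ are therefore distinct, and none contains $s$.

Assign to $b$ the edge of $M$ that leaves $Q_b$ toward $s$. These edges are distinct. Each is not low and has an endpoint with $f<t$. An edge $yz$ has these two properties only if
$$\min\{f(y),f(z)\}<t\le\max\{f(y),f(z)\}+d(y,z)/2.$$
By Step 1, this interval has length at most $\frac52d(y,z)$. Hence
$$\frac1{12}\sum_{b\ne s}g_b=\int|X_t|\,dt\le\frac52\,\mathrm{MST}.$$
The edge of $F$ from $b$ to its parent has length at most $2g_b$, so $d(F)\le60\,\mathrm{MST}$. ■

### B. The Cut Metric

Fix $F$ and $f$ as in Lemma 9. Say that $z$ is *$\eta$-linked to $y$* if there is a sequence of points from $y$ to $z$ in which consecutive points are at distance at most $\eta$, and every point $w$ satisfies $|f(w)-f(y)|\le\eta$.

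*Lemma 10:* There is a cut metric $\rho\le2d$ such that $\rho(y,z)\ge\eta/4$ whenever $\eta\le\operatorname{diam}Y$ is a power of two and $z$ is not $\eta$-linked to $y$.

*Proof:* Let $\Lambda$ be a power of two with $\Lambda\ge2\max\{\max f,\operatorname{diam}Y\}$. For $\theta\in[0,\Lambda/2)$, put $h=f+\theta$. The values of $h$ lie in $[0,\Lambda)$.

For $\sigma=\Lambda,\Lambda/2,\Lambda/4,\ldots$, a *$\sigma$-interval* is an interval $[a\sigma,(a+1)\sigma)$ with $a$ an integer. For each such interval $I$, form the graph on $\{y:h(y)\in I\}$ that joins points at distance at most $\sigma$. Call its components *$\sigma$-cells*. There is only one $\Lambda$-cell, and every $(\sigma/2)$-cell is contained in a $\sigma$-cell.

Give an independent fair bit to each pair consisting of a size $\sigma$ and a $\sigma$-cell. Let $\xi_\sigma(y)$ be the bit of the $\sigma$-cell containing $y$, and define
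$$\tau(y)=\sum_\sigma\xi_\sigma(y)\,\frac\sigma2,\qquad U=\{y:\tau(y)<h(y)\},\qquad\rho_\theta=\Lambda\,\mathbb E[\delta_U].$$
Each $\tau(y)$ is uniform on $[0,\Lambda]$, so $\Pr[y\in U]=h(y)/\Lambda$. The function $\rho_\theta$ is a cut metric. So is its average $\rho$ over $\theta\in[0,\Lambda/2)$.

Fix $\theta$ and $y\ne z$. Let $\sigma$ be the largest size at which $y$ and $z$ lie in different cells. They share their bits at all larger sizes, and have independent bits at all other sizes. The shared bits select a uniformly random $\sigma$-interval $I'\subseteq[0,\Lambda)$. Given $I'$, the values $\tau(y)$ and $\tau(z)$ are independent and uniform on $I'$. We claim that
$$\operatorname{dist}(h(y),\sigma\mathbb Z)\le\rho_\theta(y,z)\le2d(y,z). \tag{10}$$

**case 1** The values $h(y)$ and $h(z)$ lie in different $\sigma$-intervals. Almost surely, if the point with the smaller value is in $U$, then so is the other. Hence $\rho_\theta(y,z)=|h(y)-h(z)|\le2d(y,z)$. A multiple of $\sigma$ lies between the two values, which gives the lower bound.

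**case 2** Both values lie in the same $\sigma$-interval $I$, at relative positions $a,b\in[0,1)$. Since the cells differ, $d(y,z)>\sigma$. Almost surely, the points can be separated only if $I'=I$, which has probability $\sigma/\Lambda$. Hence
$$\rho_\theta(y,z)=\sigma\,[a(1-b)+(1-a)b].$$
This lies between $\sigma\min\{a,1-a\}$ and $\sigma$, which gives both bounds.

The upper bound in (10) shows that $\rho\le2d$. If $z$ is not $\eta$-linked to $y$, the two points lie in different $\eta$-cells for every $\theta$. Then $\sigma\ge\eta$, and (10) gives
$$\rho_\theta(y,z)\ge\operatorname{dist}(f(y)+\theta,\eta\mathbb Z).$$
Since $\Lambda/2$ is a multiple of $\eta$, the right side has average $\eta/4$. ■

### C. Counting the Exceptional Points

Let $J$, $r_j$ and $p(j)$ be as in Theorem 6. Let $\eta_j$ be the power of two with
$$32\eta_j\le r_j<64\eta_j.$$
Call $j\in J$ *crowded* if $p(j)$ is $\eta_j$-linked to $j$.

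*Lemma 11:* $\displaystyle\sum_{j\text{ crowded}}\eta_j\le4\,d(F)$.

*Proof:* Embed $Y$ isometrically in $\ell_\infty^{|Y|}$, and draw each edge of $F$ as a segment. We also write $d$ for the distance in this space. For $t>0$, let $P_t$ be the set of points at depth $t$ on the edges whose parent end has $f<t$ and whose child end has $f\ge t$. Then
$$\int_0^\infty|P_t|\,dt\le d(F). \tag{11}$$
If $0<t\le f(y)$, let $y^t\in P_t$ be the point at depth $t$ on the tree path from $s$ to $y$. It satisfies $d(y,y^t)\le f(y)-t$.

Let $j$ be crowded, and write $\eta=\eta_j$. The linking sequence ends at distance at least $32\eta$ from $j$, so it contains a point $w$ with
$$9\eta<d(j,w)\le10\eta,\qquad|f(w)-f(j)|\le\eta.$$
Since $f(j)+f(w)\ge d(j,w)$, we have $f(j)>4\eta$.

Call $j$ *active at $t$* if $f(j)-2\eta\le t\le f(j)-\eta$. In that case, $j^t$ and $w^t$ are defined, with $d(j,j^t)\le2\eta$ and $d(w,w^t)\le3\eta$. Hence both lie within $13\eta$ of $j$, and
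$$4\eta<d(j^t,w^t)\le15\eta. \tag{12}$$

Now fix $t$ with $P_t\ne\emptyset$. For each power of two $\sigma$, choose $Z_\sigma\subseteq P_t$ so that:

- $Z_{2\sigma}\subseteq Z_\sigma$;
- distinct points of $Z_\sigma$ are more than $\sigma$ apart;
- every point of $P_t$ is within $\sigma$ of $Z_\sigma$.

Such sets are obtained by starting with one point for large $\sigma$ and extending greedily as $\sigma$ decreases.

Suppose that $j$ is active at $t$ and $\eta_j=\eta$. Take points of $Z_{2\eta}$ nearest to $j^t$ and to $w^t$. By (12), they are distinct and at most $19\eta$ apart. At least one of them is therefore outside $Z_{32\eta}$. Charge $j$ to that point, which is within $15\eta$ of $j$.

Two members of $J$ with the same value of $\eta$ are at least $32\eta$ apart, so they are charged to different points. Moreover, a point of $P_t$ belongs to $Z_{2\eta}\setminus Z_{32\eta}$ for at most four values of $\eta$. Thus at most $4|P_t|$ crowded points are active at $t$.

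Each crowded $j$ is active on an interval of length $\eta_j$. Integrating over $t$ and using (11) proves the lemma. ■

*Proof of Theorem 6:* Take $\rho$ from Lemma 10. It depends only on the metric space and the fixed root. If $j$ is not crowded, then $\eta_j\le4\rho(j,p(j))$. By Lemmas 9 and 11, the values $\eta_j$ of the crowded points sum to at most $240\,\mathrm{MST}$. Therefore
$$\sum_{j\in J}r_j\le64\sum_{j\in J}\eta_j\le256\sum_{j\in J}\rho(j,p(j))+15360\,\mathrm{MST}.\qquad■$$
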